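# SHORT PROOFS OF OPTIMALITY CONDITIONS UNDER A DC-CONSTRAINT, WITH A CORRECTED CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laghdir stated necessary and sufficient conditions for minimizing a difference of convex functions under a vector DC-constraint. His multiplier rule is false as printed, already on the real line. We prove it by one separation in the plane, after replacing its Slater assumption by a qualification on subgradients. For a reverse convex constraint, this qualification follows from the original assumptions. We also give short proofs of his condition for an inactive constraint (for a closed ordering cone) and of his sufficient condition (imposed on all complementary multipliers).

*Key words and phrases.* DC programming, reverse convex constraint, multiplier rule, constraint qualification.

## 1. Introduction

Let $f_1,f_2$ be convex functions on a normed space $X$, and let $h_1,h_2$ be convex mappings into a space $Y$ ordered by a cone $Y_+$. Write $f:=f_1-f_2$ and $h:=h_1-h_2$. This note concerns the problem

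$$(\mathcal P)\qquad \inf\{f(x):\ h(x)\notin-\operatorname{int}Y_+\}.$$

At a feasible point $\bar x$ with $h(\bar x)\in Y$, the set of complementary multipliers is

$$M:=\{y^*\in Y_+^*:\ \langle y^*,h(\bar x)\rangle=0\}.$$

Laghdir [8] has two main statements. The first, Proposition 4.2, assumes continuous data, $\operatorname{dom}h_2=X$, and $h_1(a)\in-\operatorname{int}Y_+$ for some $a$. Its part (i) asserts that a local minimum $\bar x$ with $h(\bar x)\in-Y_+$ satisfies

$$\partial f_2(\bar x)\subset\bigcup_{y^*\in M}\big[\partial(f_1+y^*\circ h_2)(\bar x)-\partial(y^*\circ h_1)(\bar x)\big].\tag{N}$$

Its part (ii) asserts that $\partial f_2(\bar x)\subset\partial f_1(\bar x)$ if instead $h(\bar x)\notin-Y_+$. The second statement, Proposition 5.2, is a sufficient condition for a global minimum.

**Part (i) cannot be proved as printed, because it is false** (Example 3.1). We prove (N) with the Slater assumption on $h_1$ replaced by

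$$\partial(y^*\circ h_1)(\bar x)\not\subset\partial(y^*\circ h_2)(\bar x)\quad\text{for some }y^*\in M.\tag{Q}$$

For a scalar constraint, (Q) is the weakest possible assumption on the two subdifferentials, apart from a case in which (N) carries no information (Remark 3.2). Part (ii) is proved for a closed cone, an assumption which the proof in [8] also uses and which cannot be dropped. The sufficient condition and the reverse convex results [8, Propositions 3.1 and 3.2] are obtained in full.

The argument in [8] lifts $(\mathcal P)$ to $X\times Y$ and computes the subdifferentials of the lifted data. It relies on exact penalization, Fréchet and Clarke subdifferentials, Rockafellar's theorem on epi-Lipschitzian sets, and results from [7]. Here we fix a multiplier direction and two subgradients at the outset. What remains is a pair of real convex functions, and a separating line in $\mathbb R^2$ gives (N). This requires no lifting, no tangent or normal cones, and no subdifferential calculus.

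The ingredients are classical. Linearizing the concave parts is standard in DC programming; see Pang, Razaviyayn and Alvarado [9] and, for cone constraints, Dolgopolik [3, Section 4.2]. The closest precedent for (Q) known to us is Dolgopolik's qualification in terms of individual elements of quasidifferentials [2], and we claim no novelty for the scalar multiplier rule. The separation step is the argument of Fan, Glicksberg and Hoffman [4] for two functions. The sufficient condition reduces to a criterion of Hiriart-Urruty [6], whose proof we include. Correa, López and Pérez-Aros [1] use $\varepsilon$-subdifferential calculus for DC mappings constrained to lie in a convex set, whereas $(\mathcal P)$ requires $h$ to avoid one. As reported in [8], Gadhi and Metrane [5] study $(\mathcal P)$ with a vector objective by scalarization.

Section 2 fixes the notation. Section 3 contains the counterexample and the necessary conditions, Section 4 their Slater form, and Section 5 the sufficient condition.

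## 2. Notation and definitions

The space $X$ is a real normed space, $Y$ is a real topological vector space, and $Y_+\subset Y$ is a convex cone with nonempty interior. The cone $Y_+^*$ consists of the continuous linear functionals that are nonnegative on $Y_+$. A nonzero linear functional has no local minimum, so

$$\langle y^*,y\rangle<0\qquad\text{for all }y^*\in Y_+^*\setminus\{0\},\ y\in-\operatorname{int}Y_+.\tag{2.1}$$

The functions $f_1,f_2:X\to\mathbb R\cup\{+\infty\}$ are proper and convex, and we use $(+\infty)-(+\infty)=+\infty$ in $f$. The mappings $h_1,h_2:X\to Y\cup\{+\infty\}$ are proper and convex for the order induced by $Y_+$. When continuity is mentioned, $Y$ is open in $Y\cup\{+\infty\}$ and $+\infty$ lies outside the closure of $-Y_+$.

Following [8, Remark 5.1], we put $0\circ h_i:=0$, and $(y^*\circ h_i)(x):=+\infty$ if $y^*\ne0$ and $x\notin\operatorname{dom}h_i$. Then $y^*\circ h_i$ is convex for every $y^*\in Y_+^*$.

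For $g$ finite at $\bar x$ and $\varepsilon\ge0$, let

$$\partial_\varepsilon g(\bar x):=\{x^*\in X^*:\ g(x)\ge g(\bar x)+\langle x^*,x-\bar x\rangle-\varepsilon\ \ \forall x\in X\},\qquad\partial g:=\partial_0g.$$

The propositions below use only the following textbook facts.

- A local minimum of a convex function, at a point where it is finite, is global.
- A nonempty open convex set and a point outside it can be separated by a nonzero continuous linear functional.
- A convex function has a subgradient wherever it is finite and continuous.
- A proper lower semicontinuous convex function is the supremum of its continuous affine minorants.

## 3. Necessary conditions for $(\mathcal P)$

**Example 3.1.** Take $X=Y=\mathbb R$, $Y_+=\mathbb R_+$ and

$$f_1(x)=x,\qquad f_2=0,\qquad h_1(x)=2\max\{x,0\}^2-1,\qquad h_2(x)=x^2-1.$$

All four functions are convex and continuously differentiable. Since $h(x)=x|x|$, the feasible set is $[0,+\infty)$ and $\bar x=0$ is a global minimum. Moreover $h(0)=0$ and $h_1(0)<0$, so every assumption of [8, Proposition 4.2(i)] holds. But $h_1'(0)=h_2'(0)=0$, and (N) reads $\{0\}\subset\{1\}$.

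The gap in [8] is the application of its Proposition 3.2, which requires a continuous objective, to $F_1(x,y)=f_1(x)+\delta_{-Y_+}(h_2(x)-y)$. The indicator term is not continuous at $(\bar x,h_2(\bar x))$.

The corrected statement is as follows.

**Proposition 3.1.** *Let $\bar x$ be a local minimum of $(\mathcal P)$. Assume that $f_1,f_2$ are finite near $\bar x$ and that $\operatorname{dom}h_2=X$.*

(i) *Suppose that $h(\bar x)\in Y$ and that* (Q) *holds. Fix any $y^*\in M$ and $u^*$ with*

$$u^*\in\partial(y^*\circ h_1)(\bar x)\setminus\partial(y^*\circ h_2)(\bar x).$$

*Then for each $x^*\in\partial f_2(\bar x)$ there is $\lambda\ge0$ such that*

$$x^*+\lambda u^*\in\partial(f_1+\lambda y^*\circ h_2)(\bar x).\tag{3.1}$$

*In particular* (N) *holds, with all multipliers on the single ray $\mathbb R_+y^*$.*

(ii) *If $\bar x$ is interior to the feasible set, then $\partial f_2(\bar x)\subset\partial f_1(\bar x)$. This applies when $Y_+$ is closed, $h$ is continuous at $\bar x$ and $h(\bar x)\notin-Y_+$.*

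*Proof.* Let $U$ be a ball about $\bar x$ on which $f_1,f_2$ are finite and in which $\bar x$ is optimal. Given $x^*\in\partial f_2(\bar x)$, define the convex function

$$p(x):=f_1(x)-f_1(\bar x)-\langle x^*,x-\bar x\rangle.$$

On $U$ we have $p\ge f-f(\bar x)$. Hence $p\ge0$ at every feasible point of $U$.

(i) The choice of $u^*$ forces $y^*\ne0$. Define the convex function

$$q(x):=\langle y^*,h_2(x)-h_2(\bar x)\rangle-\langle u^*,x-\bar x\rangle.\tag{3.2}$$

Since $u^*\in\partial(y^*\circ h_1)(\bar x)$ and $y^*\in M$, we have $y^*\circ h_1-y^*\circ h_2\ge-q$. By (2.1), every $x$ with $q(x)\le0$ is therefore feasible. So $p$ and $q$ are never both negative on $U$, and the open convex set

$$D:=\{(s,t)\in\mathbb R^2:\ s>p(x)\text{ and }t>q(x)\text{ for some }x\in U\}$$

misses the origin.

Choose $(\alpha,\beta)\ne(0,0)$ with $\alpha s+\beta t\ge0$ on $D$. As $p(\bar x)=q(\bar x)=0$, the set $D$ contains the open positive quadrant, so $\alpha,\beta\ge0$. Letting $(s,t)$ decrease to $(p(x),q(x))$ gives

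$$\alpha p+\beta q\ge0\quad\text{on }U.$$

If $\alpha=0$, then $\bar x$ is a local, hence global, minimum of $q$. This means $u^*\in\partial(y^*\circ h_2)(\bar x)$, which was excluded. Thus $\alpha>0$. With $\lambda:=\beta/\alpha$, the point $\bar x$ is a local, hence global, minimum of $p+\lambda q$, and this is (3.1). Finally $\lambda y^*\in M$ and $\lambda u^*\in\partial(\lambda y^*\circ h_1)(\bar x)$, so (N) follows.

(ii) Here $p\ge0=p(\bar x)$ near $\bar x$, hence everywhere. That is, $x^*\in\partial f_1(\bar x)$. The last sentence of (ii) holds because the complement of $-Y_+$ is open. $\square$

**Remark 3.1.** Closedness of $Y_+$ enters the proof in [8] through its Lemma 4.2, and the last sentence of (ii) fails without it. Take $X=\mathbb R$, $Y=\mathbb R^2$, $Y_+=\{0\}\cup(0,+\infty)^2$, and

$$f_1(x)=x,\qquad f_2=0,\qquad h_1(x)=(x,-1),\qquad h_2=0.$$

The minimum is $\bar x=0$ and $h(0)\notin-Y_+$, yet $\partial f_2(0)\not\subset\partial f_1(0)$.

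**Remark 3.2.** Condition (Q) is sharp in the scalar case. Let $Y=\mathbb R$ and $Y_+=\mathbb R_+$, let the data be finite and continuous at $\bar x$, and let $h(\bar x)=0$. With $A_i:=\partial h_i(\bar x)$, condition (Q) says $A_1\not\subset A_2$. Subdifferentials of convex functions add at a common point of continuity, so (N) says

$$\partial f_2(\bar x)\subset\partial f_1(\bar x)+K,\qquad K:=\mathbb R_+(A_2-A_1).$$

If $K=X^*$, this holds whether or not $\bar x$ is optimal. Suppose instead that some $v^*\in X^*$ lies outside $K$, and that (Q) fails. Put

$$\tilde h_1(x):=\sup_{u^*\in A_1}\langle u^*,x-\bar x\rangle-1,\qquad \tilde h_2(x):=\sup_{u^*\in A_2}\langle u^*,x-\bar x\rangle+\|x-\bar x\|^2-1.$$

The sets $A_i$ are nonempty, bounded, convex and weak\*-closed. Hence each $\tilde h_i$ is convex and continuous, with $\partial\tilde h_i(\bar x)=A_i$. Since $A_1\subset A_2$, the only point satisfying $\tilde h_1-\tilde h_2\ge0$ is $\bar x$. It is therefore a minimum for $f_1=0$ and $f_2=v^*$, and (N) fails.

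Thus the pair $(A_1,A_2)$ guarantees (N) at a local minimum exactly when (Q) holds or $K=X^*$.

## 4. Necessary conditions under a Slater assumption

The next assumption implies (Q), and it coincides with the assumption of [8] when $h_2=0$.

**Proposition 4.1.** *Let $\bar x$ be a local minimum of $(\mathcal P)$ with $h(\bar x)\in-\overline{Y_+}$. Assume that $f_1,f_2$ are finite near $\bar x$, that $h_1$ is continuous at $\bar x$, and that $\operatorname{dom}h_2=X$. If*

$$h_1(a)+h_2(2\bar x-a)-2h_2(\bar x)\in-\operatorname{int}Y_+\quad\text{for some }a\in\operatorname{dom}h_1,\tag{4.1}$$

*then* (Q) *and* (N) *hold.*

*Proof.* Separating $h(\bar x)$ from $-\operatorname{int}Y_+$ gives $y^*\in Y_+^*\setminus\{0\}$ with $\langle y^*,h(\bar x)\rangle\ge0$. Since $h(\bar x)\in-\overline{Y_+}$, we get $y^*\in M$. By continuity there is $u^*\in\partial(y^*\circ h_1)(\bar x)$.

Suppose that also $u^*\in\partial(y^*\circ h_2)(\bar x)$. Adding the subgradient inequalities for $y^*\circ h_1$ at $a$ and for $y^*\circ h_2$ at $2\bar x-a$ gives

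$$\langle y^*,h_1(a)+h_2(2\bar x-a)\rangle\ge\langle y^*,h_1(\bar x)+h_2(\bar x)\rangle=2\langle y^*,h_2(\bar x)\rangle.$$

This contradicts (4.1) and (2.1). Hence (Q) holds, and Proposition 3.1(i) gives (N). $\square$

**Remark 4.1.** With $h_2=0$, Propositions 4.1 and 3.1(ii) give both parts of [8, Proposition 3.2].

To recover [8, Proposition 3.1], let $S$ be nonempty, open and convex. Let $\bar x$ be a local minimum of $f$ on $X\setminus S$, with $f_1,f_2$ finite near $\bar x$. The interior case is the argument of Proposition 3.1(ii). If $\bar x$ lies on the boundary, choose a nonzero $u^*$ in the normal cone $N_S(\bar x)$. The half-space $\{x:\langle u^*,x-\bar x\rangle\ge0\}$ misses $S$. Proposition 3.1(i), with $h_1=\langle u^*,\cdot-\bar x\rangle$ and $h_2=0$, then gives

$$\partial f_2(\bar x)\subset\partial f_1(\bar x)-\mathbb R_+u^*\subset\partial f_1(\bar x)-N_S(\bar x).$$

## 5. Sufficient conditions for $(\mathcal P)$

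The following contains [8, Proposition 5.2]. It needs neither continuity nor a Slater assumption.

**Proposition 5.1.** *Let $\bar x$ be a feasible point at which $f_1,f_2,h_1,h_2$ are finite, and let $f_2$ be lower semicontinuous. Assume that*

$$\partial_\varepsilon f_2(\bar x)+\partial(y^*\circ h_1)(\bar x)\subset\partial_\varepsilon(f_1+y^*\circ h_2)(\bar x)\qquad\forall\varepsilon>0\tag{5.1}$$

*for every $y^*\in M$. Then $\bar x$ minimizes $f$ on all of $X$. In particular, it is a global minimum of $(\mathcal P)$.*

*Proof.* Let $\ell\le f_2$ be a continuous affine function with slope $x^*$, and let $\varepsilon>f_2(\bar x)-\ell(\bar x)$. Then $x^*\in\partial_\varepsilon f_2(\bar x)$. By (5.1) with $y^*=0$, we get $x^*\in\partial_\varepsilon f_1(\bar x)$, that is,

$$f_1(x)\ge f_1(\bar x)+\ell(x)-\ell(\bar x)-\varepsilon\qquad\forall x\in X.\tag{5.2}$$

Letting $\varepsilon$ decrease to $f_2(\bar x)-\ell(\bar x)$ gives $f_1\ge f(\bar x)+\ell$. Taking the supremum over $\ell$ gives $f_1\ge f(\bar x)+f_2$. $\square$

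**Remark 5.1.** The result does not depend on admitting the zero multiplier. Suppose, as in [8], that $h_1$ is continuous and $h(\bar x)\in-Y_+$, and assume (5.1) only for $y^*\in M\setminus\{0\}$. Choose $y^*$ and $u^*$ as in the first paragraph of the proof of Proposition 4.1, and define $q$ by (3.2) on $\operatorname{dom}h_2$.

Applying (5.1) to $ty^*$ with $t>0$ yields (5.2) with $f_1(x)+tq(x)$ on the left. Letting $t\downarrow0$ recovers (5.2) on $\operatorname{dom}h_2$, that is, wherever the constraint is defined. So $\bar x$ is again a global minimum of $(\mathcal P)$.

**Remark 5.2.** The words "for any $y^*$" in [8, Proposition 5.2] must be read as "for every $y^*$", since one multiplier is not enough. Take $X=Y=\mathbb R$, $Y_+=\mathbb R_+$, $f_1(x)=x$, $f_2=0$, $h_1(x)=x^2-1$, $h_2=0$ and $\bar x=1$. For $y^*=1/2$, both sides of (5.1) equal $\{1\}$, but the feasible point $-1$ has a smaller value.

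## References

[1] R. Correa, M. A. López and P. Pérez-Aros, *Optimality conditions in DC constrained mathematical programming problems*, arXiv:2207.14059.

[2] M. V. Dolgopolik, *A new constraint qualification and sharp optimality conditions for nonsmooth mathematical programming problems in terms of quasidifferentials*, arXiv:1910.06050.

[3] M. V. Dolgopolik, *DC semidefinite programming and cone constrained DC optimization: theory and local search methods*, arXiv:2102.01481.

[4] K. Fan, I. Glicksberg and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc. **8** (1957), 617–622.

[5] N. Gadhi and A. Metrane, *Optimality conditions for D.C. vector optimization problems under D.C. constraints*, Serdica Math. J. **30** (2004), 17–32.

[6] J.-B. Hiriart-Urruty, *From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality*, in: Nonsmooth Optimization and Related Topics, Plenum, New York, 1989, 219–239.

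[7] M. Laghdir, *Optimality conditions in reverse convex optimization*, Acta Math. Vietnam. **28** (2003), 215–223.

[8] M. Laghdir, *Optimality conditions in DC-constrained optimization*, Acta Math. Vietnam. **30** (2005), 169–179.

[9] J.-S. Pang, M. Razaviyayn and A. Alvarado, *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res. **42** (2017), 95–118.
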